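# Randomness versus dimension in continuum armed bandits of few variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits on $[0,1]^d$ whose reward depends on $k\ge2$ unknown coordinates and has an $\alpha$-Hölder mean. We ask how the minimax regret depends on the number $B$ of coins the player may toss. For all $n,d,B$, the regret after $n$ rounds is of order
$$n^{\frac{\alpha+k}{2\alpha+k}}+n\min\Big\{1,\frac{\log d}{2^Bn}\Big\}^{\frac{\alpha}{k-1}},$$
up to a constant factor in the first term and a factor $n^{o(1)}$ in the second. In particular, a deterministic player matches, up to a constant, one who is told the active coordinates, until $\log d$ reaches about $n^{(2\alpha+1)/(2\alpha+k)}$. Beyond that point coins are necessary. The algorithm searches as if there were no noise, and turns any noise it meets into random digits.

## 1. Introduction

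In a continuum armed bandit problem, a player repeatedly selects a point of $[0,1]^d$ and observes a noisy reward there. Its regret is the expected reward lost relative to the best point. Smoothness alone gives useful regret bounds only when $d$ is small.

Tyagi and Gärtner [1] assumed that only $k$ unknown coordinates affect the reward. Using perfect hash families, they built a strategy set whose projection on every $k$ coordinates is a full grid. For fixed $k$ they obtained regret
$$O\big(n^{\frac{\alpha+k}{2\alpha+k}}(\log n\,\log d)^{\frac{\alpha}{2\alpha+k}}\big). \tag{1.1}$$
Their hash family can be built deterministically, so in the stochastic model their player needs no coins.

This raises a question: *how much of the dependence on $d$ is due to a lack of randomness, and how many coins remove it?* For unstructured finite armed stochastic bandits, a deterministic algorithm is minimax optimal up to a constant [4]. Here the situation is different. A deterministic player who keeps seeing the same reward follows a single path, and the active coordinates can be chosen to defeat that path. On the other hand, rewards that fluctuate supply randomness of their own. We determine how these two effects balance.

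### Related Work

The rate $n^{(\alpha+k)/(2\alpha+k)}$ for known coordinates is classical [2, 3]. The bound (1.1) is the best earlier one we know for deterministic players. Its authors note that the factor $\log n$ can be removed for bounded rewards, and they ask whether the dependence on $d$ is optimal. It is well known that unlimited randomness lets an optimizer ignore irrelevant variables [6, 7].

Without noise, deterministic algorithms for functions of few variables appear in [8, 10]. We use the bisection technique of [9] for locating a relevant variable, and the coarse-to-fine pruning familiar from [3]. Our method of extracting random digits is Dijkstra's extension [12] of von Neumann's procedure [11]. Our use of a few seeds follows Newman's sampling argument [13].

Sets whose $k$-dimensional projections are full grids of side $m$ are called covering arrays. The standard lower bound on their size has order $m^{k-1}\log d$ (see [16]). The published upper bounds we know for general $k$ have order $m^k\log d$ [14], or $m^k\log d/\log m$ [15]. For $k=2$ and $d\to\infty$, Gargano, Körner and Vaccaro [17] attained the lower bound; see also [18]. We need a bound that is uniform in $m$ and $d$ and allows multiplicities, and we prove one in Appendix A.

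### Our Contributions

We determine the minimax regret for every number of coins, up to a subpolynomial factor in the term involving $d$. The dimension enters additively, whereas in (1.1) it enters multiplicatively. Each coin has the same effect as halving $\log d$.

For Lipschitz functions of two variables and $\log d\le n$, the deterministic regret is
$$\Theta(n^{3/4})+n^{o(1)}\log d .$$
At $\log d=n^{2/3}$ this is $\Theta(n^{3/4})$, while (1.1) gives about $n^{11/12}$.

The main difficulty is that no lower bound on the noise is assumed. The noise may be too rare to supply randomness and still carry the entire advantage of the best strategy.

### Organization of the paper

Section 2 states the result and Section 3 proves the lower bound. Section 4 reduces the upper bound to a noiseless search problem. Sections 5 and 6 solve that problem for $k=2$ and $k\ge3$. Section 7 concludes.

## 2. Problem Setup and Notation

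Fix $k\ge2$ and $\alpha\in(0,1]$. Implicit constants depend only on these two parameters, and logarithms are to base two.

An *environment* consists of a tuple $\mathbf i$ of $k$ distinct *active* coordinates and i.i.d. random functions $g_t:[0,1]^k\to[0,1]$. Their mean $\bar g$ satisfies
$$|\bar g(u)-\bar g(u')|\le\|u-u'\|_\infty^\alpha .$$
Playing $x_t\in[0,1]^d$ yields the reward $g_t((x_t)_{\mathbf i})$. We call $x_{\mathbf i}$ the *projection* of $x$, and write $\bar r(x)=\bar g(x_{\mathbf i})$ and $r^*=\max\bar r$. The regret is $\mathbb E\sum_{t\le n}(r^*-\bar r(x_t))$.

**Definition 1.** A *$B$-coin player* knows $n,d,k,\alpha$, draws a uniform seed from $\{0,1\}^B$, and then acts deterministically. We write $R_B(n,d)$ for the infimum, over such players, of the worst-case regret over environments.

**Main results.** Put
$$\beta=\frac{\alpha+k}{2\alpha+k},\qquad \gamma=\frac{2\alpha+1}{2\alpha+k},\qquad D=n\min\Big\{1,\frac{\log d}{2^Bn}\Big\}^{\frac\alpha{k-1}} .$$

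**Theorem 1.** *There are constants $c_1,c_2>0$ such that for all $n\ge2$, $d\ge k$ and $B\ge0$,*
$$c_1(n^\beta+D)\ \le\ R_B(n,d)\ \le\ c_2\,n^\beta+2^{c_2(\log n)^{2/3}}D .$$

The two terms $n^\beta$ and $D$ are equal when $2^{-B}\log d=n^\gamma$. So for fixed $\eta>0$, the deterministic regret is $\Theta(n^\beta)$ when $\log d\le n^{\gamma-\eta}$, and is polynomially larger when $\log d\ge n^{\gamma+\eta}$. The number of coins needed for regret $O(n^\beta)$ is
$$\max\{0,\ \log\log d-\gamma\log n\}\pm O\big((\log n)^{2/3}\big).$$

## 3. Lower bound on regret

Divide $[0,1]$ into $m\ge2$ equal intervals, and hence $[0,1]^k$ into $m^k$ cells. For a cell with centre $u_0$, the bump
$$\psi(u)=\max\{0,\ 1/(2m)-\|u-u_0\|_\infty\}^\alpha$$
satisfies the Hölder condition, has height $(2m)^{-\alpha}$, and vanishes outside the cell. The following counting bound is classical [16].

**Lemma 1.** *If $N$ points of $[0,1]^d$ meet every cell in every projection on $k$ coordinates, then $N\ge\frac12m^{k-1}\log(d-k+2)$.*

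*Proof.* Choose intervals for the first $k-2$ coordinates so that the set $X$ of points lying in all of them has size at most $N/m^{k-2}$. For each other coordinate $i$, let $X_i,Y_i\subseteq X$ be the points in its two least populated intervals. Then $X_i\cap Y_i=\emptyset$ and $|X_i|+|Y_i|\le2N/m^{k-1}$. By hypothesis, $X_i\cap Y_j\ne\emptyset$ for $i\ne j$.

For a uniformly random $Z\subseteq X$, the $d-k+2$ events $\{X_i\subseteq Z,\ Y_i\cap Z=\emptyset\}$ are therefore disjoint. Each has probability at least $2^{-2N/m^{k-1}}$. ∎

**Lemma 2.** $R_B(n,d)=\Omega(n^\beta+D)$.

*Proof.* Run the player with each seed, returning reward zero throughout. This produces at most $2^Bn$ points. Take the least $m\ge2$ with $\frac12m^{k-1}\log(d-k+2)>2^Bn$. By Lemma 1, some cell of some projection is missed. Let the reward be the bump on that cell, without noise. With every seed the player sees only zeros, so its regret is $n(2m)^{-\alpha}=\Omega(D)$.

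The other term follows from the standard argument of [5]. Take $m=2\lceil n^{1/(2\alpha+k)}\rceil$, $K=m^k$ and $h=(2m)^{-\alpha}/4$. Environment $j$ has Bernoulli rewards with mean $\frac12+\frac14\psi_j$, where $\psi_j$ is the bump on cell $j$. Environment $0$ has mean $\frac12$.

If $T_j$ counts the plays in cell $j$, Pinsker's inequality gives $\mathbb E_jT_j\le\mathbb E_0T_j+n\sqrt{2h^2\,\mathbb E_0T_j}$. The average over $j$ is at most $n/K+n\sqrt{2h^2n/K}\le2n/3$. So some environment forces regret $hn/3=\Omega(n^\beta)$. ∎

## 4. Reduction to a noiseless search

### 4.1. Constructing labels and strategy sets

A *labelling* assigns a binary sequence to each coordinate. The *depth* of a $k$-set of coordinates is the least $\ell\ge1$ for which the first $\ell$ bits of their labels are pairwise distinct.

**Lemma 3.** *For all $d$ and $Q$ there are $Q$ labellings of $d$ coordinates under which every $k$-set has average depth $O(1+Q^{-1}\log d)$.*

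*Proof.* Choose all bits independently and uniformly. The depth $\ell$ of a fixed set satisfies $\Pr(\ell>j)\le k^22^{-j}$, so $\mathbb E2^{\ell/2}\le5k^2$. By Markov's inequality, the sum of its $Q$ depths exceeds $2Q\log(5k^2)+2k\log d$ with probability at most $d^{-k}$. There are fewer than $d^k$ sets. ∎

Let $G_m=\{1/m,2/m,\dots,1\}$. The next lemma is proved in Appendix A.

**Lemma 4.** *For all positive integers $m,\ell,\lambda$ there is a list of at most*
$$2^{O((\log 2m)^{2/3})}\,(\lambda m^k+\ell m^{k-1})$$
*points of $G_m^{\{0,1\}^\ell}$ whose projection on any $k$ distinct coordinates contains each element of $G_m^k$ at least $\lambda$ times.*

**Parameters.** Put $\Lambda=2^{-B}\log d$. We assume $\Lambda\le n$, since otherwise $D=n$ and the upper bound is trivial. Let $M$ be the largest power of two with
$$M^{2\alpha+k}\le n\qquad\text{and}\qquad \Lambda M^{k-1}\le n. \tag{4.1}$$
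The *levels* are $m=1,2,4,\dots,M$. Define
$$\varepsilon=M^{-\alpha},\qquad \bar\ell=\lceil\Lambda\rceil,\qquad \ell_m=\lceil\bar\ell\,(M/m)^\alpha\rceil .$$
Then $n\varepsilon=O(n^\beta+D)$ and $\ell_1\le2n$.

Let $P$ be the least prime that is at least $4\log n$. Let $b$ be least with $P^b\ge2n$, and put $\lambda=b\lceil1/\varepsilon\rceil$. Both $P$ and $b$ are $O(\log n)$. Write $\mathcal P(m,\ell)$ for the list of Lemma 4 with this $\lambda$. At every level its size is at most $\Gamma(\lambda m^k+\ell m^{k-1})$, where $\Gamma=2^{O((\log n)^{2/3})}$.

**Use of the seed.** The player uses its seed only to select one of $2^B$ labellings from Lemma 3. The depth $\ell^*$ of the active set is unknown to the player and satisfies
$$\mathbb E\ell^*=O(\bar\ell). \tag{4.2}$$
The player always gives equal values to coordinates whose labels share their first $\ell_1$ bits.

Until the proof of Theorem 1, fix a seed with $\ell^*\le\ell_1$. We may then regard $\{0,1\}^{\ell_1}$ as the set of coordinates, and $r^*$ is unchanged. A *grid point* has all its entries in $G_M$.

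A list with entries in $G_m$ is *valid* if every element of $G_m^k$ is the projection of at least $\lambda$ of its members. We read $\mathcal P(m,\ell)$ as a list of grid points by using only the first $\ell$ bits of each coordinate. It is valid whenever $\ell^*\le\ell\le\ell_1$.

### 4.2. Probes

An *attempt* at $x$ consists of playing $x$ for $P$ rounds. To *probe* $x$, the player makes attempts until all $P$ rewards of an attempt are equal. The probe is then complete and returns their common value.

A nonconstant reward sequence has $P$ distinct cyclic rotations, because $P$ is prime. For each such attempt the player records a *digit* in $\mathbb Z_P$: the rotation that makes the sequence lexicographically least. The rewards within an attempt are i.i.d. So, given the past and given that the attempt is nonconstant, the digit is uniform.

For $u\in G_M^k$, let $\mu(u)$ be the value that $g_t(u)$ takes with probability greater than $1/2$, if there is one. Otherwise let $\mu(u)=\bar g(u)$. Write $\mu(x)=\mu(x_{\mathbf i})$. The *cost* of a probe at $x$ is $r^*-\mu(x)$, which is at most $1$.

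**Definition 2.** A *search* is a deterministic rule that chooses the next grid point to probe from the values returned so far. It may stop and output a partition of the coordinates into $k$ parts. A finite run of completed probes is *consistent* if:

- (a) every probe at a point $x$ returns $\mu(x)$;
- (b) $|\mu(u)-\bar g(u)|\le\varepsilon$ whenever at least $\lambda$ of the probes have projection $u$.

The search has *guarantee* $(\rho,H)$, where $\rho,H\ge0$, if every consistent run of $N$ probes costs at most $N\rho+H$, and any partition it outputs separates the active coordinates. Its behaviour on other runs is irrelevant.

**Lemma 5.** *A search with guarantee $(\rho,H)$ yields a player that uses no further coins and has regret at most*
$$n\rho+P(H+b+1)+O(n^\beta).$$

*Proof.* We use MOSS [4], a deterministic algorithm with regret $O(\sqrt{Kn})$ on $K$ stochastic arms with rewards in $[0,1]$. Let $M_0$ be the least power of two that is at least $n^{1/(2\alpha+k)}$. The player runs the search until time ends, a partition is output, or $b$ digits have been recorded.

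*Consistency.* Every atom other than $\mu(x)$ has mass at most $1/2$. An attempt is therefore constant with a wrong value with probability at most $2^{1-P}$. So (a) fails with probability at most $n2^{1-P}$.

Suppose that (a) holds and (b) fails at $u$. Since rewards lie in $[0,1]$, we have $\Pr(g_t(u)\ne\mu(u))>\varepsilon$. Split the first $\lambda$ attempts with projection $u$ into $b$ groups of $\lceil1/\varepsilon\rceil$. Fewer than $b$ of these attempts gave digits, so in some group every reward equals $\mu(u)$. This has probability at most $b(1-\varepsilon)^{P/\varepsilon}\le be^{-P}$.

There are $M^k\le n$ choices of $u$. The run is thus inconsistent with probability $O(1/n)$, which contributes $O(1)$ to the regret.

*Regret during the search.* Regret is the expected sum of $r^*$ minus the rewards received. In a consistent run, the last attempt of each completed probe contributes $P$ times the cost of that probe, and there are at most $n/P$ probes. At most $b+1$ other attempts are made, including an unfinished one. The total is at most $n\rho+P(H+b+1)$.

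*If a partition is output,* the player runs MOSS on the $M_0^k$ points with entries in $G_{M_0}$ that are constant on its parts. When the partition separates the active coordinates, the regret is $O(nM_0^{-\alpha}+\sqrt{M_0^kn})=O(n^\beta)$.

*If $b$ digits are recorded,* they select one of $P^b$ new labellings of the $2^{\ell_1}$ coordinates, given by Lemma 3. Let $\ell'$ be the new depth of the active set. Each word of digits occurs with probability at most $P^{-b}$, and $P^b\ge\ell_1$. So the expectation of $\ell'$ on this event is $O(1)$.

For $m=1,2,4,\dots,M_0$ put $j_m=\lceil(M_0/m)^\alpha\rceil$. The perfect hashing construction of [1, Section 4] gives $O(m^kj_m)$ points that project onto $G_m^k$ on every $k$-set of depth at most $j_m$. Since $k>\alpha$, there are $O(M_0^k)$ points in all. The player runs MOSS on them.

The best of these points has mean at least $r^*-2\ell'M_0^{-\alpha}$. To see this, take the largest $m$ with $j_m\ge\ell'$. The error is at most $m^{-\alpha}$, and either $m=M_0$ or $\ell'>(M_0/2m)^\alpha$. If there is no such $m$, then $\ell'M_0^{-\alpha}>1$ and the bound is trivial. This case therefore also contributes $O(n^\beta)$. ∎

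### 4.3. Two subroutines

We describe the subroutines on consistent runs.

**Bisection.** Suppose $\mu(x)\ne\mu(x')$, where $x$ and $x'$ differ only within a set $C$ of coordinates. Then they differ at an active coordinate in $C$. Split $C=C_0\cup C_1$ and probe the point equal to $x'$ on $C_0$ and to $x$ elsewhere. Its value differs from $\mu(x)$ or from $\mu(x')$, so we obtain a new such pair for $C_0$ or for $C_1$.

Unless stated otherwise, we start with all coordinates and split by the next bit. After $j$ probes, $C$ consists of the coordinates with a given $j$-bit prefix.

**Sweep.** A sweep uses a set of *base points*, each already probed $\lambda$ times. Let $\phi$ be the largest value of $\mu$ among them. It also uses a map $\pi$ from grid points to base points. This map must be 1-Lipschitz in $\|\cdot\|_\infty$ and depend only on the active coordinates.

For successive levels $m=1,2,4,\dots$, the sweep goes through a list with entries in $G_m$ and probes those members $x$ that satisfy
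$$\mu(\pi(x))\ge\phi-8m^{-\alpha}. \tag{4.3}$$
It stops at the first *surprise*, meaning a probe with $\mu(x)\ne\mu(\pi(x))$.

**Lemma 6.** *If the lists up to level $m$ are valid and the sweep completes level $m$ without a surprise, then $\phi\ge r^*-2m^{-\alpha}$.*

*Proof.* Let $y_m$ be a fixed maximizer of $\bar r$, rounded upwards to $G_m$. We show by induction that $\mu(\pi(y_m))\ge r^*-2m^{-\alpha}$.

We first check that $y_m$ satisfies (4.3). This is trivial for $m=1$. For $m\ge2$ we have $\|y_m-y_{m/2}\|_\infty\le1/m$. Property (b) applies to all base points, and in particular $\phi\le r^*+\varepsilon$. Hence
$$\mu(\pi(y_m))\ge\mu(\pi(y_{m/2}))-m^{-\alpha}-2\varepsilon\ge r^*-7m^{-\alpha}\ge\phi-8m^{-\alpha}.$$

At least $\lambda$ members of the list have the same projection as $y_m$. They satisfy (4.3), so all are probed. None is a surprise, so (b) gives
$$\mu(\pi(y_m))=\mu(y_m)\ge\bar r(y_m)-\varepsilon\ge r^*-2m^{-\alpha}.\qquad∎$$

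The next two sections construct searches with the guarantee
$$\rho=O\big(\varepsilon(1+\ell^*/\bar\ell)\big),\qquad H=O\Big(\Gamma\varepsilon\log n\,\big(\lambda M^k+(\bar\ell+\ell^*)M^{k-1}\big)\Big). \tag{4.4}$$

## 5. Analysis for case $k=2$

Write $\mathbf 1$ for the all-ones point. The search first probes each diagonal point $a\mathbf 1$, $a\in G_M$, exactly $\lambda$ times. Let $\phi$ be the largest value found.

It then runs stages $T=1,2,4,\dots$, ending with the first $T\ge\lambda M^2+M\ell_1$. Stage $T$ contains one sweep over the levels with $\lambda m^2\le T$. There are two cases.

1. *If $\mu$ is constant on the diagonal,* the sweep uses $\pi\equiv\mathbf 1$ and the lists $\mathcal P(m,\min\{T/m,\ell_1\})$.
2. *Otherwise,* fix adjacent $a,a'\in G_M$ with $\mu(a\mathbf 1)=\phi\ne\mu(a'\mathbf 1)$. Stage $T$ has two parts.
   - Advance a single ongoing bisection between $a\mathbf 1$ and $a'\mathbf 1$ to $\min\{T,\ell_1\}$ steps, reaching a set $C$. A value other than $\mu(a\mathbf 1)$ and $\mu(a'\mathbf 1)$ counts as a surprise.
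   - Sweep with the $m^2$ points with entries in $G_m$ that are constant on $C$ and on its complement, each listed $\lambda$ times. Use $\pi(x)=x_i\mathbf 1$, where $i$ is an active coordinate in $C$. The player can evaluate $\pi$ on these lists without knowing $i$.

In either case, a surprise $x$ takes different values at the two active coordinates, and its value differs from that of a known diagonal point. Bisect between these two points, halving the collection of sets on which $x$ is constant. After at most $\log M$ probes we have a set containing exactly one active coordinate. Output this set and its complement.

If all stages end without a surprise, probe the best diagonal point forever.

**Lemma 7.** *This search has the guarantee (4.4).*

*Proof.* The initial probes, the surprise and the final bisection cost at most $\lambda M+1+\log M=O(\varepsilon\lambda M^2)$. Put $\Delta=r^*-\phi$, and write the cost of any other probe as $\Delta+(\phi-\mu(x))$.

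Consider the second summand. In case 1 it is zero. In case 2 it is at most $3\varepsilon$ during bisection, by (b) and the Hölder condition. During a sweep it is at most $8m^{-\alpha}$ at level $m$, which sums to $O(\varepsilon\lambda M^2)$ per stage. There are $O(\log n)$ stages.

Now consider $\Delta$. If $\Delta\le2\varepsilon$, it is absorbed in $\rho$. Otherwise take the least level $m$ with $2m^{-\alpha}<\Delta$. Then $m\ge2$ and $\Delta\le4m^{-\alpha}$.

In the first stage with $T\ge\lambda m^2+m\ell^*$, all levels up to $m$ are present and valid. By Lemma 6, that stage cannot end without a surprise. Stage $T$ has $O(\Gamma T\log n)$ probes, so $\Delta$ contributes in total
$$O\big(m^{-\alpha}\,\Gamma\log n\,(\lambda m^2+m\ell^*)\big)=O\big(\Gamma\varepsilon\log n\,(\lambda M^2+M\ell^*)\big),$$
where we used $m\le M$ and $\alpha\le1$. ∎

## 6. Analysis for general case, with $k\ge3$ active coordinates

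The search maintains a set $I$ of known active coordinates, initially empty. Let $x^I$ agree with $x$ on $I$ and equal $1$ elsewhere. While $|I|<k$, it does the following.

1. Probe each of the $M^{|I|}$ grid points of the form $x^I$ exactly $\lambda$ times. These are the base points.
2. Sweep over all levels, with $\pi(x)=x^I$ and the lists $\mathcal P(m,\ell_m)$.
3. If there is a surprise $x$, bisect between $x$ and $x^I$. After $\ell_1$ probes this gives an active coordinate outside $I$. Add it to $I$.
4. If there is no surprise, probe the best base point forever.

When $|I|=k$, it outputs any partition separating $I$. Note that coarse levels use longer prefixes, since missing a coarse feature of the reward is more expensive than missing a fine one.

**Lemma 8.** *This search has the guarantee (4.4).*

*Proof.* Let $m_0$ be the largest level with $\ell_{m_0}\ge\ell^*$. It exists because $\ell_1\ge\ell^*$, and all lists up to level $m_0$ are valid. If $m_0<M$, then $\ell^*>\bar\ell(M/2m_0)^\alpha$. In either case,
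$$m_0^{-\alpha}\le\varepsilon(1+2\ell^*/\bar\ell).$$
We take $\rho=2m_0^{-\alpha}$. By Lemma 6, each probe in step 4 costs at most $\rho$.

During level $m\ge2$ of a sweep, level $\min\{m/2,m_0\}$ has been completed. Lemma 6 then gives $r^*-\phi\le4m^{-\alpha}+\rho$. By (4.3), a probe that is not a surprise costs at most $12m^{-\alpha}+\rho$. The same bound holds trivially at $m=1$.

The loop runs at most $k$ times, so we may take
$$H=k\Big(\lambda M^{k-1}+1+\ell_1+12\,\Gamma\sum_m\big(\lambda m^{k-\alpha}+2\bar\ell M^\alpha m^{k-1-2\alpha}\big)\Big).$$
Since $k-1\ge2\alpha$, each of the $O(\log n)$ summands is at most $\varepsilon(\lambda M^k+2\bar\ell M^{k-1})$. For the same reason, $\ell_1\le2\bar\ell M^\alpha\le2\varepsilon\bar\ell M^{k-1}$. Finally, $\lambda M^{k-1}\le\varepsilon\lambda M^k$. ∎

*Proof of Theorem 1.* The lower bound is Lemma 2.

For a seed with $\ell^*\le\ell_1$, combine Lemma 5 with Lemma 7 or Lemma 8. As $\varepsilon\lambda\le2b$, the regret is
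$$O\Big(n^\beta+n\varepsilon(1+\ell^*/\bar\ell)+\Gamma\log^3n\,\big(M^k+(\bar\ell+\ell^*)M^{k-1-\alpha}\big)\Big).$$
This bound also holds when $\ell^*>\ell_1$, because then $n\varepsilon\ell^*/\bar\ell\ge n$.

Average over the seed using (4.2), and recall that $n\varepsilon=O(n^\beta+D)$. By (4.1),
$$\bar\ell M^{k-1-\alpha}\le M^k+\Lambda(n/\Lambda)^{1-\frac{\alpha}{k-1}}=M^k+D .$$
Also $M^k\le n^{k/(2\alpha+k)}$, which is polynomially smaller than $n^\beta$. So $\Gamma M^k\log^3n=O(n^\beta)$, and the regret is $O(n^\beta+\Gamma D\log^3n)$. ∎

## 7. Concluding Remarks

We have determined the trade-off between coins, dimension and regret, up to a factor $n^{o(1)}$ in the dimension term. The multiplicative dependence on $d$ in (1.1) is unnecessary even for deterministic players, and an additive dependence is unavoidable.

**Noise can help.** The environment that forces the term $D$ is noiseless. If every reward distribution is known to be atomless, each attempt with $P=2$ yields a fair bit. The last part of the proof of Lemma 5 then gives a deterministic player regret $O(n^\beta+\log\log d)$. At $d=2^n$, deterministic regret is therefore linear for noiseless environments and $O(n^\beta)$ for atomless ones.

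**Future work.** The remaining subpolynomial gap comes, apart from logarithms, from Lemma 4. We do not know whether it can be removed. We have assumed bounded rewards and a known horizon. We have not addressed running time or the dependence on $k$.

## Appendix A. Construction of the covering lists

The constructions in [17, 18] exploit the first and last places where two words differ. We use extreme points in many directions instead, supplied by Behrend's sphere [19].

Fix an integer $s>k$. Put $\nu=\lceil\sqrt s\rceil+2$, $h=\lceil(\nu2^s)^{1/(\nu-2)}\rceil$ and $\Omega=\{1,\dots,h\}^\nu$. Squared Euclidean norms take at most $\nu h^2$ values on $\Omega$. So $\Omega$ contains $2^s$ distinct points $o_\delta$ of equal norm, indexed by $\delta\in\mathbb F_2^s$. Moreover,
$$2^s\le|\Omega|\le|\Omega-\Omega|\le A:=(2h)^\nu=2^{s+O(\sqrt s)}.$$

**Claim 1.** *For each nonempty $Z\subseteq\Omega$ and each $\delta$, there is $p\in\Omega-\Omega$ such that $p+o_{\delta'}\in Z$ exactly when $\delta'=\delta$.*

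*Proof.* Let $q\in Z$ minimize $\langle q,o_\delta\rangle$, and set $p=q-o_\delta$. For $\delta'\ne\delta$ we have $\langle o_{\delta'},o_\delta\rangle<\|o_\delta\|^2$. Hence $\langle p+o_{\delta'},o_\delta\rangle<\langle q,o_\delta\rangle$. ∎

Let $V_j=\mathbb F_2^{\Omega^j}$ and $W_j=\mathbb F_2^{k+j(s-k)}$. Call a family of linear maps $V_j\to W_j$ *$t$-interpolating* if every linear map from a $t$-dimensional subspace of $V_j$ into $W_j$ is the restriction of a member. Let $\mathcal L_{t,j}$ be a smallest such family, and $F_t(j)$ its size.

**Claim 2.** *For $1\le t\le k$ and $r\ge1$, we have $F_t(r)\le2^{kt}(krA)^{t-1}A^{tr}$.*

*Proof.* We have $F_1(0)\le2^k$, and $F_t(0)=0$ for $t\ge2$. For $j\ge1$, view $v\in V_j$ as a function $\Omega\to V_{j-1}$, extended by zero outside $\Omega$. Write $W_j=\mathbb F_2^s\oplus W'$ and $W_{j-1}=\mathbb F_2^k\oplus W'$.

Take a subspace $U$ with basis $u_1,\dots,u_t$ and a linear map $\tau=(\tau',\tau''):U\to W_j$. Let $Z$ be the set of $q\in\Omega$ at which some member of $U$ is nonzero.

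*Case 1: evaluation at each $q\in Z$ is injective on $U$.* Apply Claim 1 with $\delta=\tau'(u_1)$, and put $q=p+o_\delta$. The map $Y_p(v)=\sum_{\delta'}v(p+o_{\delta'})$ agrees on $U$ with evaluation at $q$.

The vectors $u_a(q)$ are independent. So some $(\xi_1,\dots,\xi_k,L'')\in\mathcal L_{t,j-1}$ satisfies $\xi_a(u_{a'}(q))=\mathbb 1[a=a']$ and $L''(u_a(q))=\tau''(u_a)$ for all $a,a'\le t$. With $z_a=\tau'(u_a)$, the linear map
$$v\longmapsto\Big(\sum_{\delta'}\xi_1\big(v(p+o_{\delta'})\big)\,\delta'+\sum_{a=2}^t\xi_a(Y_pv)\,z_a,\ \ L''(Y_pv)\Big)$$
extends $\tau$. There are at most $A\,2^{(t-1)s}F_t(j-1)\le A^tF_t(j-1)$ maps of this form.

*Case 2: evaluation at some $q\in Z$ has a kernel $U_0\subset U$ of dimension $a$, with $0<a<t$.* Choose $L_1\in\mathcal L_{a,j}$ agreeing with $\tau$ on $U_0$. Let $\Pi_q:V_j\to V_j$ keep the value at $q$ and set all other values to zero.

On $U$, the map $\tau-L_1$ factors through $\Pi_qU$, which has dimension $t-a$. So $L_1+L_2\Pi_q$ extends $\tau$ for some $L_2\in\mathcal L_{t-a,j}$. There are at most $AF_a(j)F_{t-a}(j)$ maps of this form.

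With $f_t(j)=A^{-tj}F_t(j)$, the two cases give
$$f_t(j)\le f_t(j-1)+A\sum_{a=1}^{t-1}f_a(j)f_{t-a}(j).$$
Thus $f_1(j)\le2^k$. For $t\ge2$ and $j\le r$, induction on $t$ gives
$$f_t(j)\le rA(t-1)2^{kt}(krA)^{t-2}\le2^{kt}(krA)^{t-1}.\qquad∎$$

*Proof of Lemma 4.* Set
$$w=m+4\lceil\log 2k\rceil,\quad \kappa=\lceil\log(kw)\rceil,\quad s=2k+\lceil\kappa^{2/3}\rceil,\quad r=\lceil\kappa/(s-k)\rceil .$$
Then $\dim V_r\ge2^{sr}\ge kw$ and $|W_r|\ge m$. Since $r=O(\kappa^{1/3})$, both $A^r$ and $|W_r|$ are at most $2^{\kappa+O(\kappa^{2/3})}$. By Claim 2, the number of affine maps $L+c$ with $L\in\mathcal L_{k-1,r}$ and $c\in W_r$ is at most
$$N_0=2^{k\kappa+O(\kappa^{2/3})}=m^k\,2^{O((\log 2m)^{2/3})}.$$

Embed $\mathbb F_{2^w}$ in $V_r$ by $z\mapsto(z,z^2,\dots,z^{k-1})$. By the Vandermonde determinant, any $k$ distinct images are affinely independent over $\mathbb F_2$. Our affine maps therefore realize every assignment of values in $W_r$ to them. Composing with a surjection $W_r\to G_m$ gives at most $N_0$ points of $G_m^{\mathbb F_{2^w}}$ that project onto $G_m^k$ on any $k$ distinct coordinates.

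Finally, choose $J=2\lambda+\lceil4k\ell/w\rceil$ independent uniformly random maps $\{0,1\}^\ell\to\mathbb F_{2^w}$. The probability that at least half of them fail to be injective on a given $k$-set is at most
$$2^J(k^22^{-w})^{J/2}\le2^{-wJ/4}<2^{-k\ell}.$$
So for some choice, every $k$-set is mapped injectively by at least $\lambda$ of the maps. Pull back the points above along all $J$ maps. The resulting list has the required property, and its size is at most $JN_0=O(N_0(\lambda+\ell/m))$. ∎
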